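# Braess's Paradox for Flows Over Time Is Doubly Exponential When Capacities Vary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network with one source, one sink, a constant supply and constant capacities. By what factor can the maximum travel time of a Nash flow over time grow when links are added, if the enlarged network has $n$ nodes? Macko, Larson and Steskal showed that the factor can approach $n-1$, and asked for an upper bound. We prove the bound $n^{2^{n-1}}$. It is independent of the number of links and of their capacities, and it holds even if the added capacities vary over time. When they may vary, doubly exponential growth does occur: for $n\ge 6$, the factor reaches $(3/2)^{2^{n-6}}$ on an acyclic network with arbitrarily small fluctuations of capacity. If the enlarged network is series-parallel, the worst factor is exactly $n-1$, for constant and for varying capacities alike. For general networks with constant capacities we obtain only the upper bound.

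## 1 Introduction

When traffic is routed selfishly, additional links can make everybody slower. This is Braess's paradox [2], and the factor by which travel times grow is called Braess's ratio. For static flows with one source and one sink, its severity is known exactly. The worst ratio on $n$ nodes is $\lfloor n/2\rfloor$ [14], and the latency of an equilibrium is at most $n-1$ times the maximum latency of any feasible flow [10].

Static flows have no memory, whereas a queue can outlast its cause. Koch and Skutella [9] studied equilibria in Vickrey's queueing model [15], which captures this effect. Macko, Larson and Steskal [11] examined Braess's paradox in that model, with the maximum travel time as the social cost. They found series-parallel networks with $n$ nodes whose ratio approaches $n-1$. They also conjectured a characterization of the networks that admit the paradox, and asked how large the ratio can be.

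Chen, Deng and Wang [4] have proved the conjecture. As for the ratio, Cominetti, Correa and Olver [6] showed that queues stay bounded if the supply does not exceed the network capacity, but their bound depends on the numerical values of the capacities. Cao et al. [3] bounded travel times in an atomic model on series-parallel networks. Israel and Sering [8] studied Braess's ratio with spillback, and Dahlmeier et al. [7] studied how capacity increases affect the steady state. We know of no published upper bound for the model of [11] that depends only on the number of nodes.

We prove such a bound in a more general setting. The original network has constant capacities, but the added capacity may depend on time, as with a metered ramp or a lane that is opened for part of the day. Equilibria with time-dependent capacities were studied by Pham and Sering [13]. The original capacity remains available at every moment, so any increase in travel time is caused by offering more.

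We show that the worst ratio $\beta(n)$ in this setting satisfies
$$
(3/2)^{2^{n-6}}\;\le\;\beta(n)\;\le\;n^{2^{n-1}}\qquad(n\ge 6).
$$
Hence $\log_2\log_2\beta(n)=n+O(\log\log n)$. The upper bound applies in particular to the model of [11].

The lower bound uses time-dependent capacities. It starts from parallel paths whose total capacity equals the supply. The added links, whose capacities fluctuate as little as we wish, then act as a pump that accumulates queues. Each further node squares the travel time that the pump can reach. The recursion borrows the midpoint idea of Bennett's reversible pebbling strategy [1].

Finally, we show that no such pump exists in a series-parallel network. There the ratio is at most $n-1$, even with varying capacities, so the examples of [11] are optimal in their class.

Section 2 defines the model. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 treats series-parallel networks.

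## 2 The Model

An *instance* consists of a directed graph with a source $s$, a sink $t$ and a constant supply $d>0$. Parallel links are allowed, and every node is reachable from $s$. Each link $e$ has a free flow transit time $\tau_e\ge0$ and a capacity $c_e:[0,\infty)\to(0,\infty)$. Capacities are right-continuous and piecewise constant, with finitely many pieces on each bounded interval. An instance is *ordinary* if all its capacities are constant.

A *flow over time* assigns to the simple $s$–$t$ paths $p$ measurable rates $h_p(\theta)\ge0$ with $\sum_p h_p(\theta)=d$ for $\theta\ge0$. Let $F_e(\xi)$ be the mass that has entered $e$ by time $\xi$, and let $C_e(\xi)=\int_0^\xi c_e$. A particle that enters $e$ at time $\xi$ leaves it at the time $T_e(\xi)$ given by
$$
C_e\bigl(T_e(\xi)-\tau_e\bigr)=F_e(\xi)+\max_{0\le\xi'\le\xi}\bigl(C_e(\xi')-F_e(\xi')\bigr), \tag{1}
$$
and immediately enters the next link of its path. The maximum in (1) is the capacity left unused so far. Thus (1) describes a FIFO queue that is served at full capacity whenever it is nonempty.

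We require $F_e$ to be absolutely continuous and $T_e$ to be finite. Outflow rates are bounded by the capacities, so both functions are nondecreasing and locally Lipschitz. For ordinary instances this is the model of [9, 11].

The *label* $\ell_v(\theta)$ is the earliest time at which a particle leaving $s$ at time $\theta$ can reach $v$. Labels are also nondecreasing and locally Lipschitz. In a *Nash flow*, almost every particle reaches each node $v$ of its path at time $\ell_v(\theta)$, where $\theta$ is its departure time. The social cost of a Nash flow is $\sup_\theta(\ell_t(\theta)-\theta)$. We write $SC(\mathcal A)$ for the supremum of this cost over the Nash flows of an instance $\mathcal A$.

An *extension* $\mathcal A^+$ of an ordinary instance $\mathcal A$ has the same source, sink and supply, and its network contains that of $\mathcal A$. The *old* links keep their transit times, and their capacities are never smaller than in $\mathcal A$. The *new* links are arbitrary. We define
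$$
\beta(n)=\sup\frac{SC(\mathcal A^+)}{SC(\mathcal A)},
$$
where $\mathcal A$ ranges over the ordinary instances with $0<SC(\mathcal A)<\infty$, and $\mathcal A^+$ over their extensions with at most $n$ nodes. Braess's ratio in [11] is the special case in which the old links are unchanged and the new links have constant capacities.

For a Nash flow, put $x_e(\theta)=\sum_{p\ni e}\int_0^\theta h_p$. Then $x'(\theta)$ is a static flow of value $d$ for almost every $\theta$. The following facts are standard [5, 9, 13]; we include the proof for our conventions. Here and later we use that two Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

**Lemma 1.** *Consider a Nash flow and a link $e=uv$.*

*(a) For almost every $\theta$ with $x_e'(\theta)>0$, we have $\ell_v\ge\ell_u+\tau_e$ and $x_e'\le c_e(\ell_v-\tau_e)\,\ell_v'$.*

*(b) If $\ell_v(\theta)>\ell_u(\theta)+\tau_e$, then $x_e(\theta)>0$, and there is a $v$–$t$ path all of whose labels at $\theta$ are at least $\ell_v(\theta)$. For almost every such $\theta$, we have $x_e'=c_e(\ell_v-\tau_e)\,\ell_v'$.*

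*Proof.* In a Nash flow $F_e(\ell_u(\theta))=x_e(\theta)$. By (1),
$$
C_e\bigl(T_e(\ell_u(\theta))-\tau_e\bigr)-x_e(\theta)=I(\theta):=\max_{\xi\le\ell_u(\theta)}\bigl(C_e(\xi)-F_e(\xi)\bigr).
$$
The function $I$ is nondecreasing, and $T_e(\ell_u)=\ell_v$ almost everywhere on $\{x'_e>0\}$. This gives (a).

In case (b) we have $T_e(\ell_u(\theta))\ge\ell_v(\theta)>\ell_u(\theta)+\tau_e$, so the maximum is not attained at the right endpoint. Therefore $I$ is constant near $\theta$, and a maximizer $\xi$ satisfies $F_e(\xi)<x_e(\theta)$. In particular $x_e(\theta)>0$.

Let $\theta_0$ be the first time with $x_e(\theta_0)=x_e(\theta)$. Then $\xi<\ell_u(\theta_0)$, so $I(\theta_0)=I(\theta)$ and $T_e(\ell_u(\theta_0))=T_e(\ell_u(\theta))$. Some path $p\ni e$ carries positive mass in every left neighbourhood of $\theta_0$. By continuity, every node $w$ of $p$ from $v$ onwards satisfies
$$
\ell_v(\theta)\le T_e(\ell_u(\theta))=\ell_v(\theta_0)\le\ell_w(\theta_0)\le\ell_w(\theta).
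$$
This gives the required path. Taking $w=v$ shows that $T_e(\ell_u(\theta))=\ell_v(\theta)$. Hence $C_e(\ell_v-\tau_e)-x_e$ is locally constant on the open set where the hypothesis of (b) holds. ∎

## 3 Lower Bound on Braess's Ratio

Fix $k\ge0$ and put $H=(3/2)^{2^k}$. The instance $\mathcal A_k$ has $k+6$ nodes and consists of the following parallel paths.

| Path | Capacity of each link |
|---|---|
| $s\to a^-\to a^+\to b\to t$ | $m_0$ |
| $s\to r_j\to t$, for $1\le j\le k$ | $m_j$ |
| $s\to o\to t$ | $m_*$ |

The capacities will be chosen below. The supply is $d=m_0+\dots+m_k+m_*$. The link $ot$ has transit time $1$, and all other transit times are $0$.

The paths of transit time $0$ cannot carry the supply. In a Nash flow the travel time therefore rises to $1$. The last path then comes into use, the total capacity matches the supply, and the travel time stays constant (see [11, Section 5]). So $SC(\mathcal A_k)=1$.

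To obtain the extension, order the nodes as
$$
s,\ a^-,\ o,\ r_k,\ \dots,\ r_1,\ a^+,\ b,\ t,
$$
and add a new link of transit time $0$ from every node to every later node. The resulting network is acyclic. We will derive the capacities of the new links from a game with water tanks.

A *state* of the game assigns to each node a *height* $z_v$, which stands for the remaining travel time from $v$. We require that heights do not increase along old links, that $z_t=0$ and $z_o\le1$, and that $z_{a^-}=z_{a^+}$. The *volume* of a node $u\ne t$ is
$$
W_u=\sum_{\text{old links }uv}c_{uv}\,(z_u-z_v).
$$
We treat $a^-$ and $a^+$ as one tank $a$, with volume $W_a=W_{a^+}$. The volumes determine the heights:
$$
z_o=\frac{W_o}{m_*},\qquad z_{r_j}=\frac{W_{r_j}}{m_j},\qquad z_b=\frac{W_b}{m_0},\qquad z_a=z_b+\frac{W_a}{m_0},\qquad z_s=\frac1d\sum_{u\ne t}W_u. \tag{2}
$$
Thus capacities play the role of cross-sections, and the tank $a$ floats on the tank $b$.

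A *move* changes the state along a line segment by sending volume, at constant rates, in any combination of the following ways:

- **(M1)** forward along a new link $uv$, while $z_u\ge z_v$;
- **(M2)** backward along an old link $uv$ with $v\neq t$, while $z_u=z_v$;
- **(M3)** from $t$ to $o$.

The sink can absorb and provide any volume. To *drain* a tank is to send its volume to $t$. Whenever we pour from $o$ in Lemma 2, we refill it at the same rate by (M3), so that it acts as a tap of fixed height. To pour from $a$ into $r_j$ or $s$ at equal height, we first send the volume back to $a^-$ by (M2), and then use (M1) or (M2), respectively.

Apart from the tap, volume never flows upward. However, a tank of height $D$ can fill first $a$ and then $b$, which lifts the surface of $a$ to height $2D$. The next lemma amplifies this effect.

A *pump of order $j$* is a procedure that works with the tanks $a,b,r_1,\dots,r_j$, all initially empty. It is given a *supplier* $u\in\{o,r_{j+1},\dots,r_k\}$, a different tank $v\in\{s,r_{j+1},\dots,r_k\}$ called the *receiver*, and numbers $D,Z$ with
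$$
1\le D\le Z\le H,\qquad Z\le(3/2)^{2^j}D.
$$
A run of the pump is *safe* as long as $z_u\ge D-\frac1{10}$ and $|z_v-Z|\le\frac1{10}$.

**Lemma 2.** *One can choose numbers $m_0,B_0,m_1,B_1,\dots,m_k,B_k$, in this order and independently of $m_*$, and a pump of each order $j\le k$, with the following properties.*

*(a) While a run is safe, it obeys (M1)–(M3), keeps the volumes of its own tanks nonnegative, and keeps their heights at most $z_v$. The amounts it pours, not counting the refilling of $o$, total at most $B_j$. Among the other volumes it changes only $W_u$ and $W_v$, and it never increases $W_u$.*

*(b) A run that stays safe ends after finitely many moves. Its own tanks are then empty, and $W_v$ has grown by at least $1$.*

*Proof.* For $j=0$, let $m_0=5$ and $D_0=D-\frac1{10}$. The pump has three steps.

1. Fill $a$ from $u$ to height $D_0$.
2. Fill $b$ from $u$ to height $D_0$. From the moment when $z_a=z_v$, also pour from $a$ into $v$ so that these two heights stay equal.
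3. Drain $b$ and then $a$.

During step 1, safety gives $z_a\le D_0\le\min\{z_u,z_v\}$. Safety also gives
$$
2D_0-z_v\;\ge\;2D-\tfrac32D-\tfrac3{10}\;\ge\;\tfrac15,
$$
so $a$ does reach the height of $v$ in step 2. By (2), the heights then stay equal if $a$ passes on a fixed fraction of the amount poured into $b$. The fraction is $m_i/(m_0+m_i)$ if $v=r_i$. If $v=s$, it is $1-m_0/d$ when $u=o$, and $1$ otherwise. Meanwhile $W_a=m_0(z_v-z_b)\ge0$.

At the end of step 2, the receiver has gained $m_0(2D_0-z_v)\ge1$. Draining lowers $z_a$ at least as fast as $z_v$. We may take $B_0=4m_0H$.

Now let $j\ge1$, write $B=B_{j-1}$, and put $m_j=30B$. If $Z\le\frac32D$, run the pump of order $0$. Otherwise put $Y=\sqrt{DZ}$. Then
$$
\frac YD=\frac ZY\le(3/2)^{2^{j-1}},\qquad Z-Y\ge\tfrac32\Bigl(1-\sqrt{2/3}\Bigr)>\tfrac15 .
$$
Proceed as follows.

1. Fill $r_j$ from the receiver $v$ to height $Y$.
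2. Repeat the following round $\lceil m_jH\rceil+1$ times.
   - Run the pump of order $j-1$ once from $r_j$ to $v$, with parameters $(Y,Z)$.
   - While $z_{r_j}<Y$, run the pump of order $j-1$ from $u$ to $r_j$, with parameters $(D,Y)$.
3. Drain $r_j$.

We claim that the inner runs are safe as long as the outer run is safe. Let $E=W_{r_j}-m_jY$, and consider the process while all runs are safe. If a round starts with $E\in[0,B]$, its first run keeps $E$ in $[-B,B]$. Each later run in the round starts with $E\in[-B,0)$, changes $E$ by at most $B$ while it lasts, and ends with $E$ larger by at least $1$. Hence the round contains at most $B+2$ runs, and it ends with $E\in[0,B]$ again.

Throughout step 2 we therefore have $|z_{r_j}-Y|\le2B/m_j=\frac1{15}$. Heights change continuously, so this deviation never reaches $\frac1{10}$. The other safety conditions of the inner runs are those of the outer run, and the claim follows. We also obtain $z_{r_j}\le Y+\frac1{10}<Z-\frac1{10}\le z_v$.

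The receiver loses $m_jY\le m_jH$ in step 1 and gains at least $1$ in each round, so its net gain is at least $1$. We may take
$$
B_j=2m_j(H+1)+(\lceil m_jH\rceil+1)(B+2)B. \qquad ∎
$$

Next we turn moves into a Nash flow. Pouring volume along a new link will correspond to sending traffic over it. Since capacities are positive, a new link that leads to a lower height can never be shut completely. We account for this by letting all heights shrink slowly.

**Lemma 3.** *Suppose that finitely many moves lead from the zero state to a state with $z_s>H$. For every $\varepsilon>0$, the new links can be given capacities, each confined to an interval of length $\varepsilon$, such that a Nash flow exists and every Nash flow satisfies $\ell_t(\theta)-\theta\ge H$ for all large $\theta$.*

*Proof.* Let $z^0=0,z^1,\dots,z^N$ be the states between the moves. Subdivide the moves so that every difference $z_u-z_v$ has constant sign (positive, zero or negative) in the interior of each move. Put $z^i=z^N$ for $i>N$.

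*Step 1: making all downhill links carry volume.* Choose $1=\alpha_0>\alpha_1>\cdots$ with $\alpha_iz_s^N>H$ for all $i$, and replace $z^i$ by $\alpha_iz^i$. These are still states, and the signs in the interior of each segment are unchanged. If $W^i$ is the volume vector of $z^i$, the change of volume on segment $i$ is now
$$
\frac{\alpha_{i-1}+\alpha_i}{2}\,(W^i-W^{i-1})-\frac{\alpha_{i-1}-\alpha_i}{2}\,(W^i+W^{i-1}).
$$
The first term is a multiple of the original move. The second is a leak to $t$, which is positive at each node that has positive volume inside the segment.

Consider a new link $uv$ with $z_u>z_v$ inside the segment. Follow old links from $u$ to the first node $u^*$ of positive volume, possibly $u$ itself. Such a node exists because $z_u>0$, and all nodes on the way have equal height. Send a positive share of the leak of $u^*$ back to $u$ by (M2), then along $uv$, and then along the new link $vt$ if $v\ne t$. Do this for every such link, and send any remaining leak directly to $t$.

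Each segment is now a move in which a new link $uv$ carries positive volume if $z_u>z_v$, and none if $z_u<z_v$. The amounts sent are bounded uniformly over all segments.

*Step 2: labels, flows and capacities.* Traverse each segment at constant speed in time $\Lambda$, and denote the resulting path of states by $z(\theta)$. Define
$$
\ell_v(\theta)=\theta+z_s(\theta)-z_v(\theta).
$$
Then $\ell_v'=1+O(1/\Lambda)$ and $\ell_v-\ell_u=z_u-z_v$.

First give each old link $uv$ the rate $c_{uv}\ell_v'$. At every node $u\ne t$, inflow minus outflow then equals $-W_u'$, where the supply counts as inflow at $s$. Next add the rates of the current move, subtracting those of (M2) and (M3) from the corresponding old links. This adds $W_u'$ to the balance at $u$. Finally, transfer the whole rate of the old link $ot$ to the new link $ot$. For large $\Lambda$, the result is a nonnegative static flow $x'(\theta)$ of value $d$, constant on each segment. Let $x(\theta)=\int_0^\theta x'$.

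For a new link $e=uv$, define
$$
c_e(\ell_v(\theta))=\begin{cases}x_e'(\theta)/\ell_v'(\theta)&\text{if }x_e'(\theta)>0,\\ \varepsilon&\text{otherwise,}\end{cases}
$$
using right derivatives. For large $\Lambda$, the capacity of the new link $ot$ is within $\varepsilon/2$ of $m_*$, and all other new capacities lie in $(0,\varepsilon]$. Every link $e=uv$ of transit time $0$, old or new, now satisfies
$$
x_e'\le c_e(\ell_v)\,\ell_v',\quad\text{with equality if }\ell_v>\ell_u,\qquad\text{and}\qquad x_e'=0\ \text{ if }\ell_v<\ell_u. \tag{3}
$$

*Step 3: the Nash condition.* Decompose $x'$ into path rates, and put $F_e(\ell_u(\theta))=x_e(\theta)$ for $e=uv$. For a link of transit time $0$, consider
$$
g=C_e(\max\{\ell_u,\ell_v\})-x_e .
$$
By (3), $g$ is nondecreasing, and it is constant on intervals where $\ell_v>\ell_u$. It is at least $C_e(\ell_u)-x_e$, with equality whenever $\ell_v\le\ell_u$, and in particular at time $0$. Hence $g$ is the running maximum of $C_e(\ell_u)-x_e$. Equation (1) now gives
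$$
T_e(\ell_u)=\max\{\ell_u,\ell_v\}.
$$
The old link $ot$ is unused, and its exit time is $\ell_o+1\ge\ell_t$ because $z_o\le1$.

Thus $T_e(\ell_u)\ge\ell_v$ on every link, with equality where $x_e'>0$. So each particle reaches the nodes $v$ of its path at the times $\ell_v$, which agrees with our definition of $F_e$, and no path is faster. This is a Nash flow with travel time $z_s(\theta)$, which is at least $H$ for $\theta\ge N\Lambda$.

*Step 4: other Nash flows.* Call $e=uv$ *active* if $\ell_v\ge\ell_u+\tau_e$, and *queued* if the inequality is strict. By Lemma 1, every Nash flow satisfies the following thin flow equations almost everywhere, with $c_e$ evaluated at $\ell_v-\tau_e$. The static flow $x'$ uses only active links, $\ell'_v=x_e'/c_e$ on queued links, and $\ell_v'=\max\{\ell_u',x_e'/c_e\}$ on the other active links.

We use the uniqueness theorem of Olver, Sering and Vargas Koch [12, Theorem 3.1]. In an acyclic network with constant capacities, these equations determine the labels from their initial values, provided that initially every node is reachable by active links and every queued link lies on an active $s$–$t$ path. Our labels always meet this condition, since the new links leaving $s$ and entering $t$ are active.

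Suppose that the labels of another Nash flow agree with ours up to time $\theta_0$, as they do for $\theta_0=0$. By right-continuity, the capacities in the equations are constant and equal for both flows just after $\theta_0$. The labels therefore agree for a little longer. By continuity, they agree forever. ∎

**Theorem 4 (Lower bound).** *For every $n\ge6$ there is an ordinary instance $\mathcal A$ on parallel paths, with $n$ nodes and $SC(\mathcal A)=1$, that has the following property. For every $\varepsilon>0$ it has an acyclic extension on the same nodes, in which each capacity varies by at most $\varepsilon$ and, in every Nash flow, all sufficiently late particles have travel time at least $(3/2)^{2^{n-6}}$.*

*Proof.* Let $k=n-6$, take the capacities from Lemma 2, and put $m_*=20B_k$. From the zero state, raise $z_o$ and $z_s$ together to $1$, using (M3) and (M2) on the link $so$. Then, as long as $z_s\le H$, run the pump of order $k$ from $o$ to $s$, with $D=1$ and with $Z$ equal to the current value of $z_s$.

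During a run $z_o=1$, and by (2) the height $z_s$ changes by at most $B_k/d<\frac1{20}$. Every run is therefore safe, and the tanks of the pump stay at or below the height of $s$.

We must also check that $z_s\ge z_o$. If $Z>\frac32$, this follows from safety. If $Z\le\frac32$, the pump of order $0$ is used. It never decreases $W_s$, so $z_s\ge Z\ge1$. Thus all states are valid.

Each run raises $z_s$ by at least $1/d$, so $z_s>H$ after finitely many runs. Lemma 3 completes the proof. ∎

## 4 Upper Bound on Braess's Ratio

In this section and the next, $\mathcal A$ is an ordinary instance with $L=SC(\mathcal A)\in(0,\infty)$, and we fix a Nash flow of an extension $\mathcal A^+$ with $n$ nodes. The only information we need about $\mathcal A$ is the following.

**Lemma 5.** *The instance $\mathcal A$ has a static path flow $f$ of value $d$ that respects its capacities and uses only paths of free flow transit time at most $L$.*

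*Proof.* Take a Nash flow $h$ of $\mathcal A$, and let $f_p^\Theta=\frac1\Theta\int_0^\Theta h_p$. This flow has value $d$ and uses only paths of transit time at most $L$. The particles it counts all arrive by time $\Theta+L$, so its load on a link $e$ is at most $c_e(\Theta+L)/\Theta$. Let $f$ be a limit point as $\Theta\to\infty$. ∎

Write $f_e$ for the load of $f$ on $e$. If $f_e>0$, then $\tau_e\le L$, and the capacity of $e$ in $\mathcal A^+$ is always at least $f_e$. Since $x(0)=0$, Lemma 1(b) gives $\ell_v(0)\le\ell_u(0)+\tau_e$ on every link $e=uv$. Hence
$$
\ell_t(0)\le L. \tag{4}
$$

Put $\delta_v(\theta)=\min\{\ell_v(\theta),\ell_t(\theta)\}-\theta$, so that $0=\delta_s\le\delta_v\le\delta_t$. A *cut* is a node set $U$ with $t\in U$ and $s\notin U$. It is *separated* at time $\theta$ if $\delta_v-\delta_u>L$ for all $v\in U$ and $u\notin U$. For a path $p$ with $f_p>0$, its *entry node* $p[U]$ is its first node in $U$.

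Gaps between consecutive labels also underlie the static bounds of [10, 14]. For flows over time a large gap can persist, but it constrains how the labels move.

**Lemma 6.** *On a time interval during which the cut $U$ is separated, the function $\sum_pf_p\,\delta_{p[U]}$ is nonincreasing.*

*Proof.* For $u\notin U$ we have $\delta_u<\delta_t$, so $\delta_u=\ell_u-\theta$. Hence $\ell_v-\ell_u>L$ for all $v\in U$ and $u\notin U$. By Lemma 1(a), the flow $x'$ does not leave $U$, so it enters $U$ at total rate $d$.

Lemma 1(b) applies to each link $e=uv$ that enters $U$ and has $f_e>0$. It shows that $\delta_v=\ell_v-\theta$, and that $x_e'\ge f_e\ell_v'$ almost everywhere. Since labels are nondecreasing,
$$
\sum_pf_p\,\ell'_{p[U]}\;\le\sum_{e=uv\text{ entering }U}f_e\,\ell_v'\;\le\;d=\sum_pf_p . \qquad ∎
$$

The set of nodes beyond a gap can change many times, as it does in Section 3. We therefore control all cuts at once by a convex function with a breakpoint for each of them.

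**Theorem 7 (Upper bound).** *Every extension with $n$ nodes of an ordinary instance $\mathcal A$ with $0<SC(\mathcal A)<\infty$ satisfies*
$$
SC(\mathcal A^+)\le n^{2^{n-1}}\,SC(\mathcal A).
$$

*Proof.* Scale all rates so that $d=1$. For a cut $U$, let
$$
\mu(U)=\sum_pf_p\cdot(\text{number of nodes of }p\text{ from }p[U]\text{ to }t)\in[1,n-1].
$$
Let $\mu_1<\dots<\mu_J$ be the distinct values of $\mu$, so that $J\le2^{n-2}$, and put $\mu_0=0$. Define
$$
\sigma_j=n^{2(j-1)}L\quad(1\le j\le J+1),\qquad H=\sigma_{J+1}\le n^{2^{n-1}}L.
$$
Let $M$ be the convex function with $M(0)=0$ and slope $\sigma_j$ on $[\mu_{j-1},\mu_j]$ for $1\le j\le J$.

Suppose that $\delta_t$ reaches $H$, and let $\theta^*$ be the first such time. On $[0,\theta^*]$ put
$$
y_v=H-\delta_v\in[0,H],\qquad Q(U)=\sum_pf_p\,y_{p[U]} .
$$
We also set $Q(\emptyset)=\mu(\emptyset)=0$. Call a cut $U$ *sorted* at a given time if $y_v\le y_u$ for all $v\in U$ and $u\notin U$. Call a time *critical* if some sorted cut satisfies $Q(U)\le M(\mu(U))$.

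The critical times form a closed set. It contains $\theta^*$, where $\{t\}$ is sorted and $Q(\{t\})=0$. It does not contain $0$, where (4) gives
$$
Q(U)\ge H-L>(n-1)\sigma_J\ge M(\mu(U))
$$
for every cut. So there is a first critical time $\theta_1>0$.

At time $\theta_1$, choose a sorted cut $U$ that minimizes $Q(U)-M(\mu(U))$, and let $\mu(U)=\mu_j$. List the nodes as $t=v_1,\dots,v_n=s$ in nondecreasing order of $y$, so that $U$ is an initial segment. Write $y_i=y_{v_i}$, $y_0=0$ and $U_i=\{v_1,\dots,v_i\}$. The minimum is at most $0$, which is the value for the empty set. Therefore
$$
Q(U)-Q(U_i)\le M(\mu(U))-M(\mu(U_i))\qquad(0\le i\le n-1). \tag{5}
$$

Let $v_a$ be the last node in the list that is an entry node of $U$. Let $b>|U|$ be the first index such that $b=n$ or some path has $p[U_b]\ne p[U]$. Every path then has the same entry node in $U_a,\dots,U_{b-1}$ as in $U$. We show that $y_a$ is small and $y_b$ is large.

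Fix $0\le i<a$, and let $\pi$ be the total flow on the paths with $p[U]\notin U_i$. It is positive, because $v_a$ is an entry node. All other paths have $p[U_i]=p[U]$. By (5) and convexity,
$$
\pi\,(y_{i+1}-y_i)\le Q(U)-Q(U_i)\le\sigma_j\bigl(\mu(U)-\mu(U_i)\bigr)\le(n-1)\,\sigma_j\,\pi .
$$
Dividing by $\pi$ and summing over $i$ gives $y_a\le(n-1)^2\sigma_j$.

If $b=n$, then $y_b=H\ge\sigma_{j+1}$. Otherwise, let $\pi>0$ be the total flow on the paths with $p[U_b]=v_b$. All other paths have $p[U_b]=p[U]$. Using $y\ge0$, inequality (5) and convexity, we get
$$
\pi\,y_b\ge Q(U_b)-Q(U)\ge\sigma_{j+1}\bigl(\mu(U_b)-\mu(U)\bigr)\ge\sigma_{j+1}\,\pi .
$$
In both cases $y_b\ge n^2\sigma_j$.

It follows that $y_b-y_a\ge(2n-1)\sigma_j>(n-1)L$. Hence $y_{i+1}-y_i>L$ for some $i$ with $a\le i<b$. The cut $U_i$ is separated at $\theta_1$, and since it has the same entry nodes as $U$, it satisfies $Q(U_i)\le M(\mu(U_i))$.

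By continuity, $U_i$ is separated, and hence sorted, on an interval ending at $\theta_1$. By Lemma 6, $Q(U_i)$ is nondecreasing on this interval. So the whole interval consists of critical times, which contradicts the choice of $\theta_1$. ∎

**Corollary 8 (Braess's ratio with varying capacities).** *For $n\ge6$,*
$$
n-7\;\le\;\log_2\log_2\beta(n)\;\le\;n-1+\log_2\log_2n .
$$

**Corollary 9 (Braess's ratio with constant capacities).** *In the model of [11], Braess's ratio of the class of all instances with $n$ nodes is at most $n^{2^{n-1}}$.*

## 5 Braess's Ratio of Series-Parallel Networks

Now assume that the network of $\mathcal A^+$ is series-parallel with terminals $s$ and $t$. Fix a construction of it from single links by binary series and parallel compositions, and call the subnetworks that occur in it *components*.

An $s$–$t$ path that uses a link of a component $K$ traverses $K$ from its source to its sink. Let $f_K$ be the amount of the static flow $f$ that does so. Let $x_K(\theta)$ be the corresponding mass of Nash particles that have departed by time $\theta$. Let $k_K$ be the number of nodes of $K$ other than its terminals.

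An unused node of a component may have a larger label than the sink of that component, so we first truncate the labels. Put $\lambda_s=\ell_s$ and $\lambda_t=\ell_t$. Going from larger to smaller components, give the middle node $w$ of a series composition with sink $v$ the value
$$
\lambda_w=\min\{\ell_w,\lambda_v\}.
$$
Every path from $s$ to $w$ passes through the source of this composition. By induction, all nodes of a component $K$ with source $u$ and sink $v$ therefore have values in $[\lambda_u,\lambda_v]$. We write $D_K=\lambda_v-\lambda_u\ge0$.

The next lemma assigns to each component a reserve $S_K$, to which every inner node contributes at most $L$. Once the delay of a component is large, the component can fall short of its share of the flow only by using up this reserve.

**Lemma 10.** *For each component $K$ with sink $v$ there is a locally Lipschitz function $S_K$ with $0\le S_K\le k_KL$ such that, almost everywhere,*
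$$
D_K+S_K>(k_K+1)L\quad\Longrightarrow\quad f_K\,(\lambda_v+S_K)'\le x_K' . \tag{6}
$$

*Proof.* If $f_K=0$, take $S_K=0$. Otherwise we use induction on the construction.

*A single link $e=uv$.* Take $S_K=0$, and suppose that $\lambda_v-\lambda_u>L$. We first show that $\lambda_u=\ell_u$. This is clear for $u=s$. Otherwise $u$ is the middle node of a series composition that contains $e$. Its sink $v^*$ satisfies $\lambda_{v^*}\ge\lambda_v>\lambda_u$, so again $\lambda_u=\ell_u$.

It follows that $\ell_v\ge\lambda_v>\ell_u+\tau_e$. The value $\lambda_v$ is the minimum of $\ell_v$ and the labels of certain nodes that lie on every $v$–$t$ path. By Lemma 1(b), we have $\lambda_v=\ell_v$, and $x_e'\ge f_e\lambda_v'$ almost everywhere on the set of times under consideration.

*A parallel composition of $K_1$ and $K_2$.* Use the indices $1$ and $2$ for the quantities of the two parts. Here $k_K=k_1+k_2$. Take
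$$
S_K=\frac{f_1S_1+f_2S_2}{f_1+f_2}.
$$
Since $S_K\le S_1+k_2L$, the hypothesis of (6) for $K$ implies the hypothesis for $K_1$. By symmetry it also implies the one for $K_2$. Adding the two conclusions gives the conclusion for $K$.

*A series composition of $K_1$ followed by $K_2$, with middle node $w$.* Here $k_K=k_1+k_2+1$ and $D_K=D_1+D_2$, while $f$ and $x$ are the same for all three components. Take
$$
S_K=\max\{S_2,\ S_1+(k_2+1)L-D_2\}\in[0,k_KL].
$$
Where the second term attains the maximum, we have
$$
\lambda_v+S_K=\lambda_w+S_1+(k_2+1)L,\qquad D_K+S_K=D_1+S_1+(k_2+1)L.
$$
Almost everywhere on this set, (6) for $K$ is the same statement as (6) for $K_1$. At all other times, $S_K=S_2$ and $D_2+S_2>S_1+(k_2+1)L\ge(k_2+1)L$. There the conclusion follows from (6) for $K_2$. ∎

**Theorem 11 (Series-parallel networks).** *Let $\mathcal A$ be an ordinary instance with $0<SC(\mathcal A)<\infty$. If its extension $\mathcal A^+$ has $n$ nodes and is series-parallel with terminals $s$ and $t$, then*
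$$
SC(\mathcal A^+)\le(n-1)\,SC(\mathcal A).
$$
*For $n\ge3$, the factor $n-1$ cannot be improved, even for constant capacities.*

*Proof.* Apply Lemma 10 to the whole network $K$, where $f_K=x_K'=d$ and $k_K=n-2$. The function $g(\theta)=\ell_t(\theta)-\theta+S_K(\theta)$ satisfies $g'\le0$ almost everywhere on $\{g>(n-1)L\}$. By (4), $g(0)\le(n-1)L$. Hence
$$
\ell_t(\theta)-\theta\le g(\theta)\le(n-1)L\qquad\text{for all }\theta\ge0.
$$

Macko, Larson and Steskal [11, Section 3] constructed, for every $n\ge3$ and $\varepsilon>0$, a series-parallel ordinary instance with $n$ nodes whose social cost drops by a factor of more than $(1-\varepsilon)(n-1)$ when one link is deleted. This proves the second claim. ∎

## 6 Conclusion

With one source, one sink and a constant supply, the factor by which additional capacity can increase the maximum travel time is bounded in terms of the number of nodes. The worst factor is exactly $n-1$ for series-parallel networks. For general networks with time-dependent added capacity, it is doubly exponential.

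Our lower bound relies on a long schedule of capacity changes, and we have not determined the order of growth in $n$ for constant capacities. How much smaller is Braess's ratio in that case, or when only a bounded number of links may vary?

The construction also uses an exactly saturated network whose capacities differ enormously. How does the ratio for varying capacities depend on the spare capacity of the original network?

Finally, our bounds on $\log\beta(n)$ differ by a factor of order $\log n$. Is $\beta(n)=2^{\Theta(2^n)}$?
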